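# A Short Proof of the Structure Theorem for Single-Snapshot Sparsity Order Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract* —** Semper, Römer, Hotz and Del Galdo cut a compressed observation vector into blocks and ask when the matrix of these blocks has rank equal to the sparsity order of the signal. Their main theorem states that this happens exactly for Khatri-Rao measurement matrices with suitable Kruskal ranks, one factor being Vandermonde if the blocks overlap. We give a shorter proof, in which the Vandermonde factor comes from comparing just two rows of a rank-one matrix. We also show that the necessity statement for overlapping blocks is false as printed. It can fail only if a column of the measurement matrix vanishes on all shared samples. We determine these exceptions and thus obtain an equivalence for every measurement matrix.

## I. Introduction

In Compressive Sensing, a sparse vector $\mathbf x\in\mathbb C^N$ is recovered from $m<N$ linear measurements [3]. How many measurements are needed depends on the number of non-zero entries of $\mathbf x$, called its sparsity order. It is therefore useful to read this number off the measurements before any reconstruction is attempted.

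### A. Related Work

Lopes [4] estimates a continuous substitute for the sparsity order from random measurements, and Ravazzi et al. [5] estimate the order by means of sparse random matrices. Römer et al. [2] proposed to rearrange a single observation vector into a matrix and to compute its rank. Semper et al. [1] give the full account of the measurement matrices for which this works. Their main theorem has two parts, for non-overlapping blocks [1, Theorem II.1] and for overlapping blocks [1, Theorem II.2]. We know of no later proof.

The longer part concerns overlap. For each column of the measurement matrix, the proof in [1] introduces one ratio for every pair of consecutive blocks. It then combines two systems of scaling equations with two systems of overlap equations to show that all these ratios agree.

The closest other work treats maximal overlap, where the blocks form a Hankel matrix. The structure of Hankel matrices of rank one is classical [6]. Knirsch, Petz and Plonka [7, Lemma 2.1] derive it from the ratio of the first two rows. They use one induction for the regular case and another for an exceptional matrix, which corresponds to a Vandermonde node at infinity. For maximal overlap, our ratio is the same as theirs. The principle that shift invariance produces Vandermonde vectors is also the basis of ESPRIT [8].

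### B. Contributions

Our proof compares rows instead of blocks. If the blocks advance by $p$ samples, then row $i+p$ is a shifted copy of row $i$. If the rank is one and row $i$ is non-zero, it is also a multiple of row $i$. Hence the rows are geometric progressions. Only one ratio ever appears, so the four systems of equations in [1] and the elimination between them are not needed. The argument works for every amount of overlap and directly yields the factors whose Kruskal ranks matter.

The remaining ingredient is the rank factorization argument of [1]. We prove it once, as an equivalence that serves both directions of both parts. No result from the literature is assumed.

One claim of [1] cannot be proved verbatim, because it is false: with overlap, the Vandermonde structure is not always necessary. Theorems II.1 and II.2 below prove the main theorem of [1], with an assumption made explicit that the original proof of this claim uses tacitly. Section II-D gives counterexamples and then removes the assumption by listing all exceptions.

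### C. Notation

We write $[N]=\{1,\dots,N\}$. The entries of the signal and the columns of matrices with $N$ columns are labelled by $q\in[N]$. All other indices start at $0$. A vector is $s$-sparse if exactly $s$ of its entries are non-zero.

The matrix $\mathbf X_S$ consists of the columns of $\mathbf X$ with labels in $S$, and $\mathbf X^{(h)}$ consists of its first $h$ rows. For vectors, both notations select entries, and $(\mathbf u;\mathbf v)$ stacks $\mathbf u$ on top of $\mathbf v$. The symbols $\otimes$ and $\diamond$ denote the Kronecker product and its column-wise version, the Khatri-Rao product. The Kruskal rank $\operatorname{rk}^*\mathbf X$ is the largest $r$ such that any $r$ columns of $\mathbf X$ are linearly independent. As in the proof of [1, Theorem II.2], a Vandermonde matrix has columns of the form
$$\boldsymbol\nu_n(z)=(1,z,\dots,z^{n-1})^{\mathrm T},\qquad z\in\mathbb C .$$

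## II. Sparsity Order Estimation

### A. Data Model Setup

We observe $\mathbf b=\mathbf A\mathbf x$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb C^{m\times N}$ and $m\le N$. The observation is cut into $k$ blocks of length $\ell$ that advance by $p$ samples, where $1\le p\le\ell$ and $m=\ell+p(k-1)$. Arranging the blocks as columns defines the linear map
$$\mathcal H:\mathbb C^m\to\mathbb C^{\ell\times k},\qquad \mathcal H(\mathbf b)_{i,j}=b_{i+pj}. \tag{1}$$
Put $\mathbf B=\mathcal H(\mathbf A\mathbf x)$ and fix $1\le r\le\min(k,\ell)$. The property to be characterized is
$$\operatorname{rk}\mathbf B=s\quad\text{whenever }\mathbf x\text{ is }s\text{-sparse with }s\le r. \tag{P}$$

**Lemma II.1.** *If (P) holds, then every $\mathcal H(\mathbf a_q)$ has rank one. Whenever $\mathcal H(\mathbf a_q)=\mathbf u_q\mathbf w_q^{\mathrm T}$ for all $q\in[N]$, property (P) holds if and only if $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ and $\mathbf W=[\mathbf w_1,\dots,\mathbf w_N]$ both have Kruskal rank at least $r$.*

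*Proof.* For the first claim, let $\mathbf x$ be a standard basis vector. For the second, let $\mathbf x$ have support $S$ of size $s$. By linearity,
$$\mathbf B=\sum_{q\in S}x_q\mathbf u_q\mathbf w_q^{\mathrm T}=\mathbf U_S\operatorname{diag}(\mathbf x_S)\mathbf W_S^{\mathrm T}.$$
If $\mathbf U_S$ and $\mathbf W_S$ have rank $s$, this is a surjection onto $\mathbb C^s$ followed by an injection, so it has rank $s$. Otherwise one factor, and hence the product, has rank less than $s$. Now let $S$ range over all sets of size at most $r$. $\square$

### B. Sparsity order estimation for non-overlapping blocks

**Theorem II.1** ([1], [2])**.** *For $p=\ell$, the following are equivalent.*

1) *Property (P) holds.*
2) *There are $\boldsymbol\Phi\in\mathbb C^{k\times N}$ and $\boldsymbol\Psi\in\mathbb C^{\ell\times N}$, both of Kruskal rank at least $r$, such that $\mathbf A=\boldsymbol\Phi\diamond\boldsymbol\Psi$.*

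*Proof.* Here $\mathcal H$ is the inverse of vectorization, so $\mathcal H(\mathbf a_q)=\boldsymbol\psi_q\boldsymbol\varphi_q^{\mathrm T}$ means the same as $\mathbf a_q=\boldsymbol\varphi_q\otimes\boldsymbol\psi_q$. Apply Lemma II.1. $\square$

### C. Sparsity order estimation for overlapping blocks

From now on there are $k\ge2$ blocks, and consecutive blocks share $d=\ell-p\ge1$ samples. Put $n=\lceil m/p\rceil$. By (1), every matrix $\mathbf H=\mathcal H(\mathbf a)$ satisfies
$$H_{i,j+1}=H_{i+p,j}\qquad(0\le i<d,\ \ 0\le j<k-1). \tag{2}$$

We call $\mathbf a$ *degenerate* if the first $d$ rows of $\mathcal H(\mathbf a)$ are zero. Such a vector vanishes on every sample shared by two blocks. The proof in [1] cancels shared samples between its equations (9) and (10), and so tacitly takes them to be non-zero.

**Theorem II.2** (cf. [1], [2])**.** *Consider the following statements.*

1) *Property (P) holds.*
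2) *There are a Vandermonde matrix $\mathbf V\in\mathbb C^{n\times N}$ and a matrix $\boldsymbol\Psi\in\mathbb C^{p\times N}$ such that $\mathbf A=(\mathbf V\diamond\boldsymbol\Psi)^{(m)}$, and both $\hat{\boldsymbol\Psi}=(\mathbf V^{(\lceil\ell/p\rceil)}\diamond\boldsymbol\Psi)^{(\ell)}$ and $\mathbf V^{(k)}$ have Kruskal rank at least $r$.*

*Then 2) implies 1). If no column of $\mathbf A$ is degenerate, then 1) implies 2).*

*Proof.* For $\mathbf a\in\mathbb C^m$ and $z\in\mathbb C$ we have
$$\mathbf a=(\boldsymbol\nu_n(z)\otimes\boldsymbol\psi)^{(m)}\text{ for some }\boldsymbol\psi\in\mathbb C^p
\iff \mathcal H(\mathbf a)=\mathbf a^{(\ell)}\boldsymbol\nu_k(z)^{\mathrm T}. \tag{3}$$
Indeed, both sides say that $a_{t+p}=za_t$ for $0\le t<m-p$, since these $t$ are exactly the positions covered by the first $k-1$ blocks. So if $\mathbf A=(\mathbf V\diamond\boldsymbol\Psi)^{(m)}$, then Lemma II.1 applies with $\mathbf U=\mathbf A^{(\ell)}=\hat{\boldsymbol\Psi}$ and $\mathbf W=\mathbf V^{(k)}$, and (P) is equivalent to the two rank conditions.

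It remains to derive this form of $\mathbf A$ from (P). Let $\mathbf a$ be a non-degenerate column. Then $\mathbf H=\mathcal H(\mathbf a)$ has rank one and a non-zero row $i<d$. Hence row $i+p$ is $z$ times row $i$ for some $z\in\mathbb C$, and (2) gives
$$H_{i,j+1}=H_{i+p,j}=zH_{i,j}\qquad(0\le j<k-1).$$
Thus row $i$, and with it every row, is a multiple of $\boldsymbol\nu_k(z)^{\mathrm T}$. This is the right-hand side of (3). $\square$

**Remark 1.** The rank conditions in [1, Theorem II.2] are worded as "Kruskal rank $r$". As in the non-overlapping case, this has to be read as "at least $r$", because (P) remains true when $r$ is decreased.

### D. Sparsity order estimation in the presence of degenerate columns

Two examples show that the assumption in Theorem II.2 cannot simply be deleted. In both, $\mathbf U$ and $\mathbf W$ have Kruskal rank $2$, so (P) holds with $r=2$ by Lemma II.1.

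**Example II.1.** Let $p=1$ and $k=\ell=2$. Take $\mathbf a_q=(1,q,q^2)^{\mathrm T}$ for $q<N$ and $\mathbf a_N=(0,0,1)^{\mathrm T}$. Then $\mathbf U=\mathbf W$ has the columns $(1,q)^{\mathrm T}$ and $(0,1)^{\mathrm T}$. The last column of $\mathbf A$ satisfies no recursion $a_{t+1}=za_t$, so statement 2) fails. This is the node at infinity known from the Hankel case [7].

**Example II.2.** Let $p=3$, $\ell=4$ and $k=3$. For $q\in[N]$ take
$$\mathbf a_q=(0,1,q,\ 0,0,0,\ 0,q,q^2,\ 0)^{\mathrm T},\qquad \mathcal H(\mathbf a_q)=(0,1,q,0)^{\mathrm T}(1,0,q).$$
The vector $(1,0,q)$ violates $w_0w_2=w_1^2$. Hence no column of $\mathbf A$ has the form (3), and admitting a node at infinity would not help.

The next theorem shows that there are no other kinds of exception. It makes no assumption on $\mathbf A$.

**Theorem II.3.** *For overlapping blocks, the following are equivalent.*

1) *Property (P) holds.*
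2) *Every column of $\mathbf A$ is of one of the three types below, with its own $\boldsymbol\psi\in\mathbb C^p$, $z\in\mathbb C$ and $\boldsymbol\varphi\in\mathbb C^k$. The matrices $\mathbf U$ and $\mathbf W$ formed from the associated vectors $\mathbf u$ and $\mathbf w$ have Kruskal rank at least $r$.*

| Type | Column $\mathbf a$ | $\mathbf u$ | $\mathbf w$ |
|---|---|---|---|
| i | $(\boldsymbol\nu_n(z)\otimes\boldsymbol\psi)^{(m)}$ | $\mathbf a^{(\ell)}$ | $\boldsymbol\nu_k(z)$ |
| ii | $(\mathbf 0_{m-p};\boldsymbol\psi)$ | $(\mathbf 0_d;\boldsymbol\psi)$ | $(\mathbf 0_{k-1};1)$ |
| iii | $(\boldsymbol\varphi\otimes\boldsymbol\psi;\mathbf 0_d)$, where $d<p$ and $\boldsymbol\psi^{(d)}=\mathbf 0$ | $(\boldsymbol\psi;\mathbf 0_d)$ | $\boldsymbol\varphi$ |

*Proof.* Each type satisfies $\mathcal H(\mathbf a)=\mathbf u\mathbf w^{\mathrm T}$. For type i this is (3). For type ii all blocks but the last vanish. For type iii, block $j$ is $\varphi_j\boldsymbol\psi$ followed by $d$ zeros.

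By Lemma II.1, it remains to show that $\mathbf a$ is of one of these types whenever $\mathcal H(\mathbf a)=\mathbf u\mathbf w^{\mathrm T}\neq\mathbf 0$. If $\mathbf a$ is not degenerate, the previous proof gives type i. Otherwise $\mathbf u^{(d)}=\mathbf 0$, and (2) reads
$$u_{i+p}w_j=u_iw_{j+1}=0\qquad(0\le i<d,\ \ 0\le j<k-1).$$
So $\mathbf w^{(k-1)}=\mathbf 0$, or $\mathbf u=(\boldsymbol\psi;\mathbf 0_d)$ for some $\boldsymbol\psi\in\mathbb C^p$. In the first case the first $k-1$ blocks vanish, which is type ii. In the second case $\mathbf u\ne\mathbf 0$ and $\mathbf u^{(d)}=\mathbf 0$ force $d<p$ and $\boldsymbol\psi^{(d)}=\mathbf 0$. Reading off the blocks gives $\mathbf a=(\mathbf w\otimes\boldsymbol\psi;\mathbf 0_d)$, which is type iii. $\square$

**Remark 2.** Suppose that (P) holds. By (3), the conclusion printed in [1] fails exactly when some column is of type ii, or of type iii with $\boldsymbol\varphi$ not a multiple of any $\boldsymbol\nu_k(z)$. Type iii cannot occur if $\ell\ge2p$. For $r\ge2$ at most one column is of type ii, since two such columns would have the same $\mathbf w$. So if $r\geq2$ and the blocks overlap by at least half their length, the printed form holds for all but at most one column.

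## III. Conclusions

The main theorem of [1] rests on two elementary facts. A sum of $s$ rank-one matrices has rank $s$ exactly when the left factors are independent and the right factors are independent. A row whose shift is a multiple of itself is a geometric progression. The first fact gives the Kruskal rank conditions, and the second gives the Vandermonde factor. When all rows available for this comparison vanish, the same shift identity yields the two exceptional column types missing from the original statement. The sufficiency statements of [1], on which its measurement designs rely, hold unchanged.
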